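\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Local Minimization via Random Subspace Approximation for Gradient-Free Nonsmooth Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Gradient-free methods for tuning a policy in a simulator are usually analyzed through a Gaussian smoothing $F_\eta$ of the expected cost. Their guarantees say that the gradient of $F_\eta$ is small, which allows the output to be a saddle point or even a maximizer. We show that for Lipschitz costs one can instead find a point that approximately minimizes $F_\eta$ over an entire ball of radius $\eta$, and do so with fewer simulations in high dimension. The number of noisy function values is of order $\min\{d\epsilon^{-3},\sqrt d\,\epsilon^{-4}\}/\eta$, where Ghadimi, Perkins and Powell need $d^{5/2}\epsilon^{-4}/\eta$ for a small gradient alone. The method rests on the fact that $F_\eta$ is locally reproduced by the values of the cost on a random hypercube of dimension about $\sqrt d/\epsilon$. Its subproblems are solved globally; a polynomial-time variant finds second-order stationary points with one more logarithmic factor. The factor $\sqrt d$ is optimal, and enlarging the ball by a factor $r$ costs a factor $e^{\Theta(r^2)}$.

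\section{Introduction}
Policies for multistage stochastic problems are often built from a deterministic model whose parameters are then tuned in a simulator. \citet{GPP} formalize this practice under the name of parametric cost function approximation. Because each decision solves a linear program, the simulated cost is in general neither smooth nor convex in the parameters, and its derivatives are hard to obtain. They therefore follow \citet{NS} and apply stochastic approximation to a Gaussian smoothing of the cost. Their main result (Theorem 4.1) bounds the expected squared gradient of this smoothing at a randomly selected iterate.

Later work has lowered the cost of such first-order guarantees considerably \citep{LZJ,CXL,KS}, and for Goldstein stationarity the best rate is now known to be optimal in a range of parameters \citep{XY}. However, a first-order guarantee does not tell the modeler whether a nearby policy is substantially better. For the unsmoothed cost, local optimality can require exponentially many queries \citep{KPS}. We argue that the picture is different for the smoothed cost, where local optimality has the same dimension factor as stationarity.

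We make four contributions. First, we prove that on a ball whose radius is comparable to the smoothing parameter, the Gaussian smoothing of any Lipschitz function of $d$ variables agrees, up to a linear change of variables and an error $\epsilon$, with a multilinear polynomial in about $\sqrt d/\epsilon+1/\epsilon^2$ variables. This polynomial interpolates the function on a random hypercube that is drawn without any knowledge of the function.

Second, we use this approximation to improve the theorem of \citet{GPP} in both its conclusion and its rate, under a weaker assumption on the noise. Our method stops by itself, and with high probability its last iterate approximately minimizes the smoothed cost over a ball (Theorem~\ref{thm:main}). This is a bound on the number of simulations, and the auxiliary computation can take exponential time.

Third, we give a polynomial-time variant that returns a point with small gradient and nearly positive semidefinite Hessian, using one more logarithmic factor in simulations (Theorem~\ref{thm:poly}).

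Finally, we show that the dependence on the radius of the ball is optimal up to the constant in the exponent. The optimality of the dimension factor follows from a result of \citet{XY}. A gap of one power of the accuracy remains.

Section 2 states the problem and reviews earlier guarantees. Section 3 develops the random subspace approximation. The algorithms and their convergence properties are given in Section 4 and the lower bounds in Section 5. Section 6 concludes.

\section{Base Model and Solution Criteria}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \big\{F(\theta):=\E_\omega[\bar F(\theta,\omega)]\big\},
\end{equation}
where $\bar F(\theta,\omega)$ is the cost of the policy with parameters $\theta$ along the sample path $\omega$. We can draw independent sample paths and evaluate each of them at two parameter vectors. Throughout, $F$ has a finite infimum $F^*$, and $\bar F(\cdot,\omega)$ is Lipschitz with a constant $L(\omega)$ such that $\E[L(\omega)^2]\le L_0^2$. This includes the setting of \citet{GPP}, where $L(\omega)=L_0$. For $\eta>0$ and a starting point $\theta^0$, let
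\[
F_\eta(\theta)=\E[F(\theta+\eta v)],\quad v\sim{\cal N}(0,I_d),\qquad \Delta_\eta=F_\eta(\theta^0)-\inf F_\eta .
\]
Since $F$ is $L_0$-Lipschitz, we have $\|\nabla F_\eta\|\le L_0$, $\|\nabla^2F_\eta\|\le L_0/\eta$, and
\[
\Delta_\eta\le\bar\Delta:=F(\theta^0)-F^*+\eta L_0\sqrt d .
\]

For $\epsilon>0$ and $r\ge1$, we call $\theta$ an \emph{$(\epsilon,r)$-local minimizer} of $F_\eta$ if $\|\nabla F_\eta(\theta)\|\le\epsilon$ and
\begin{equation}\label{eq:local}
F_\eta(\theta+y)\ge F_\eta(\theta)+\langle\nabla F_\eta(\theta),y\rangle-\frac{\epsilon}{2r\eta}\|y\|^2\qquad\text{for all }\|y\|\le r\eta .
\end{equation}
Such a point is second-order stationary, in the sense that
\begin{equation}\label{eq:second}
\|\nabla F_\eta(\theta)\|\le\epsilon,\qquad \nabla^2F_\eta(\theta)\succeq-\frac\epsilon\eta I .
\end{equation}
It also satisfies
\begin{equation}\label{eq:nodescent}
F_\eta(\theta+y)\ge F_\eta(\theta)-\tfrac32\epsilon\|y\|\qquad\text{for all }\|y\|\le r\eta .
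\end{equation}
Note that \eqref{eq:nodescent} does not follow from \eqref{eq:second}, because terms of order three and higher can lower $F_\eta$ by a constant multiple of $L_0\eta$ within distance $\eta$.

Earlier guarantees for \eqref{eq:problem} fall into three classes. The first class bounds the gradient of a smoothing. With a constant smoothing parameter and the best constant stepsize, the theorem of \citet{GPP}, read for minimization, gives the first line of Table~\ref{tab:rates}. \citet{LZJ} and \citet{CXL} obtain better rates for the smoothing over a ball. The second class bounds the distance from zero to the Goldstein subdifferential. This asks only that \emph{some} average of nearby gradients be small, and it gives no bound on the gradient of a prescribed smoothing. The best rate for this weaker criterion is due to \citet{KS}, who build on \citet{CMO}.

\begin{table}[h]
\centering\small
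\begin{tabular}{lll}
\hline
Reference & Guarantee & Evaluations $\big/\ \frac{L_0^2\bar\Delta}{\eta\epsilon^3}$\\[2pt]
\hline
\citet{GPP} & gradient of Gaussian smoothing & $d^{5/2}L_0/\epsilon$\\
\citet{LZJ} & gradient of ball smoothing & $dL_0/\epsilon$\\
\citet{CXL} & gradient of ball smoothing & $d$\\
\citet{KS} & Goldstein stationarity & $\sqrt d$\\
Theorem~\ref{thm:main} & $(\epsilon,1)$-local minimizer of $F_\eta$ & $\min\{d,\sqrt d\,L_0/\epsilon\}$\\
\hline
\end{tabular}
\caption{Orders of the evaluation counts, without confidence terms. Balls are given the radius $\eta\sqrt d$, the typical length of $\eta v$.}
\label{tab:rates}
\end{table}

The third class gives second-order guarantees, under assumptions that go beyond Lipschitz continuity. \citet{BG} assume a Lipschitz Hessian, \citet{JLGJ} assume uniform closeness to a function with a Lipschitz Hessian, and \citet{LPYZZ}, who also use a vanishing Gaussian smoothing, assume a Lipschitz gradient. We do not know of an earlier bound for \eqref{eq:local}.

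In what follows, $C$ and $c$ are positive absolute constants that may change from line to line. For complex vectors, $x\cdot y=\sum_ix_iy_i$ is the bilinear product and $\|x\|$ is the Hermitian norm. For tensors, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the norm as a multilinear form. We write $\|\cdot\|_p$ for $L^p$ norms of random variables.

\section{The Random Subspace Approximation}
In this section we fix $\theta$ and approximate $F_\eta$ around it. We work with the normalized functions
\begin{equation}\label{eq:normalized}
\Phi(x)=\frac{F(\theta+\eta x)-F_\eta(\theta)}{\eta L_0},\qquad f(y)=\E[\Phi(y+v)]=\E\big[\Phi(v)e^{v\cdot y-y\cdot y/2}\big].
\end{equation}
Thus $\Phi$ is $1$-Lipschitz and $f(0)=0$. The last expression extends $f$ to an entire function on $\CC^d$.

\subsection{Basic idea}
Let $W$ be a $d\times m$ matrix with independent standard Gaussian columns $w_1,\dots,w_m$, let $z$ be uniform on $\{-1,1\}^m$, and define
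\begin{equation}\label{eq:cube}
A=\frac{W}{\sqrt m},\qquad K(b,z)=\prod_{i=1}^m(1+b_iz_i),\qquad g(b)=\E_z[\Phi(Az)K(b,z)].
\end{equation}
The function $g$ is the multilinear polynomial that equals $\Phi(Az)$ at every vertex $z$. Each $Az$ is exactly a standard Gaussian vector, and the weight $K(b,z)$ shifts the mean of $z$ to $b$. This suggests that $g(b)$ is close to $f(Ab)$. We will prove more: every displacement $y$ in the full space has nearly the same effect on $f$ as a displacement of $b$ that is at most twice as long. Hence a local minimizer of $g$ yields a local minimizer of $f$ in all $d$ directions.

Several ingredients have a history. Reweighting Gaussian samples so that one batch serves a whole ball is used by \citet{Resque} for convex problems with gradient queries. Random subspaces are common in gradient-free optimization \citep{KBDT,CR}, as are random sign perturbations \citep{Spall}. The projection in Lemma~\ref{lem:proj}, which appears only in the analysis, is the active subspace of \citet{CDW}.

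\subsection{Structure of the approximation}
Define the Hermite tensors by $e^{s\cdot x-s\cdot s/2}=\sum_j\langle H_j(x),s^{\otimes j}\rangle/j!$. The following facts are standard. See \citet{OD} for a) and e), \citet{Ledoux} for b), \citet{Tal} and \citet{BoGo} for c), and \citet{DS} for d).

\begin{lemma}\label{lem:facts}
Let $X$ be a standard Gaussian vector.
\begin{itemize}
\item[a)] For symmetric tensors $S,S'$ of orders $j,j'$, the mean of $\langle S,H_j(X)\rangle\langle S',H_{j'}(X)\rangle$ is $j!\langle S,S'\rangle$ if $j=j'$ and zero otherwise. With $T_j=\nabla^jf(0)$ and $c_j=\|T_j\|_F^2/j!$, we have $\Phi(X)=\sum_j\langle T_j,H_j(X)\rangle/j!$ in $L^2$, and $\sum_jjc_j=\E\|\nabla\Phi(X)\|^2\le1$.
\item[b)] If $U$ is $1$-Lipschitz, then $\Pr\{U(X)>\E U(X)+s\}\le e^{-s^2/2}$. If $\Pr\{X\in{\cal S}\}\ge\frac12$, then $\Pr\{\mathrm{dist}(X,{\cal S})>s\}\le e^{-s^2/2}$.
\item[c)] If $U(x)\le V(x')+\frac12\|x-x'\|^2$ for all $x,x'$ and $V(X)$ is integrable, then $\E e^{U(X)}\le e^{\E V(X)}$.
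\item[d)] For $\nu\le m$, all singular values of a $\nu\times m$ standard Gaussian matrix are within $\sqrt\nu+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.
\item[e)] A polynomial $Q$ of degree $j$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|Q\|_4\le3^{j/2}\|Q\|_2$.
\end{itemize}
\end{lemma}

For a multi-index $\alpha\in\{0,1,\dots\}^m$ with $|\alpha|=j$, write $H_\alpha=H_{\alpha_1}(w_1)\otimes\cdots\otimes H_{\alpha_m}(w_m)$ and $\binom j\alpha=j!/\alpha!$. The next result expands a function of $Ab+y$ in these tensors.

\begin{lemma}\label{lem:expand}
Let $\phi$ be entire on $\CC^d$, with real Taylor tensors $S_p=\nabla^p\phi(0)$ satisfying $\|S_p\|_F^2\le p!$. For integers $q,t\ge0$ and $|\alpha|=j$, define the random tensor of order $t$
\[
\xi^{q,t}_\alpha=\frac{S_{2q+j+t}[I^{\otimes q}\otimes H_\alpha\otimes\,\cdot\,]}{(2m)^q\,q!\;m^{j/2}\,\alpha!\;t!}.
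\]
Then for all $b\in\CC^m$ and $y\in\CC^d$,
\begin{equation}\label{eq:expand}
\phi(Ab+y)=\sum_{p\ge0}\ \sum_{2q+|\alpha|+t=p}(b\cdot b)^q\,b^\alpha\,\xi^{q,t}_\alpha[y^{\otimes t}].
\end{equation}
For fixed $q$ and $t$, the tensors $\xi_\alpha^{q,t}$ are orthogonal in $L^2$, and
\begin{equation}\label{eq:coef}
\E\|\xi_\alpha^{q,t}\|_F^2\le\Big(\frac{3\sqrt d}{m}\Big)^{2q}\Big(\frac3m\Big)^j\binom j\alpha\frac{3^t}{t!}.
\end{equation}
\end{lemma}
\begin{proof}
Applying the definition of the Hermite tensors to each column of $W$ gives
\begin{equation}\label{eq:generating}
e^{s\cdot(Ab+y)}=e^{(b\cdot b)(s\cdot s)/(2m)}\Big(\sum_\alpha\frac{b^\alpha\langle H_\alpha,s^{\otimes|\alpha|}\rangle}{m^{|\alpha|/2}\alpha!}\Big)e^{s\cdot y}.
\end{equation}
The terms of degree $p$ in $s$ give an identity for the symmetric tensor $(Ab+y)^{\otimes p}/p!$. Pairing it with $S_p$ and summing over $p$ proves \eqref{eq:expand}. Orthogonality follows from Lemma~\ref{lem:facts}.a and the independence of the columns. The same facts, together with $\|I^{\otimes q}\|_F^2=d^q$, show that for $p=2q+j+t$,
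\[
\E\big\|S_p[I^{\otimes q}\otimes H_\alpha\otimes\cdot\,]\big\|_F^2=\alpha!\,\big\|S_p[I^{\otimes q}\otimes\cdot\,]\big\|_F^2\le\alpha!\,d^q\,p!.
\]
Since $p!\le3^p(2q)!\,j!\,t!\le3^p4^q(q!)^2j!\,t!$, we obtain \eqref{eq:coef}.
\end{proof}

\subsection{Accuracy of the approximation}
In this subsection we fix $R\ge1$ and $\ell\ge2$, and assume that
\begin{equation}\label{eq:mrange}
100R^2(\sqrt d+\ell)\le m<d .
\end{equation}
We set $\sigma=\sqrt d/m+\sqrt{\ell/m}$, and we write $\kappa$ for any quantity of the form $e^{CR^2}$. The vectors $b$ and $y$ are complex, which will later give bounds on derivatives. We use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:series}
\sum_{j\ge0}\frac{x^j}{\sqrt{j!}}\le\sqrt2\,e^{x^2}\qquad(x\ge0).
\end{equation}
We first compare $g$ with the restriction of $f$ to the range of $A$.

\begin{lemma}\label{lem:cube}
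We have $\E\sup_{\|b\|\le R}|f(Ab)-g(b)|\le\kappa\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:facts}.a, Lemma~\ref{lem:expand} applies to $\phi=f$. Write $\xi_\alpha=\xi_\alpha^{0,0}$, and call $\alpha$ \emph{repeated} if some $\alpha_i\ge2$. We show that both functions are close to $Z(b)=\sum_{\alpha\in\{0,1\}^m}\xi_\alpha b^\alpha$.

Let $\rho=3R^2\sqrt d/m\le0.03$, and let ${\cal A}$ be any set of multi-indices of degree $j$. The identity $\sum_{|\alpha|=j}\binom j\alpha|b^\alpha|^2=\|b\|^{2j}$, the Cauchy--Schwarz inequality and \eqref{eq:coef} give
\begin{equation}\label{eq:block}
\E\sup_{\|b\|\le R}\Big|\sum_{\alpha\in{\cal A}}(b\cdot b)^qb^\alpha\xi_\alpha^{q,0}\Big|\le\rho^q\Big(\frac{3R^2}m\Big)^{j/2}|{\cal A}|^{1/2}.
\end{equation}
There are $D_j=\binom{m+j-1}{j}$ multi-indices of degree $j$. None is repeated if $j<2$, and at most $mD_{j-2}$ are repeated otherwise. Moreover,
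\[
\sum_j\Big(\frac{3R^2}m\Big)^{j/2}D_j^{1/2}\le\Big(2\sum_j\Big(\frac{6R^2}m\Big)^jD_j\Big)^{1/2}=\sqrt2\Big(1-\frac{6R^2}m\Big)^{-m/2}\le\sqrt2e^{6R^2}.
\]
By \eqref{eq:expand} with $y=0$, the difference $f(Ab)-Z(b)$ consists of the terms with $q\ge1$ and of the terms with $q=0$ and $\alpha$ repeated. Summing \eqref{eq:block} over both groups, we obtain
\begin{equation}\label{eq:fZ}
\E\sup_{\|b\|\le R}|f(Ab)-Z(b)|\le\sqrt2e^{6R^2}\Big(2\rho+\frac{3R^2}{\sqrt m}\Big)\le\kappa\sigma .
\end{equation}

We now turn to $g$. Fix $z\in\{-1,1\}^m$. Since $z\cdot z=m$, identity \eqref{eq:generating} with $b=z$ and $y=0$ shows that $\langle T_j,H_j(Az)\rangle/j!=\sum_{|\alpha|=j}\xi_\alpha z^\alpha$. As $Az$ is standard Gaussian, it follows that $\Phi(Az)=\sum_\alpha\xi_\alpha z^\alpha$ in $L^2$. Let $O(\alpha)=\{i:\alpha_i\text{ is odd}\}$, and write $b^S=\prod_{i\in S}b_i$ for a set $S$ of indices. Then $\E_z[z^\alpha K(b,z)]=b^{O(\alpha)}$, and therefore
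\[
g(b)-Z(b)=\sum_Se_Sb^S,\qquad e_S=\sum_{\alpha\text{ repeated},\ O(\alpha)=S}\xi_\alpha .
\]
For $|\alpha|=j$ we have $\E\xi_\alpha^2=c_j\binom j\alpha m^{-j}$. The factor $\binom j\alpha m^{-j}$ is the probability that $j$ independent uniform draws from $\{1,\dots,m\}$ have counts $\alpha$. During these draws, follow the set of indices drawn an odd number of times so far. If $\alpha$ is repeated, some draw shrinks this set. If in addition $|O(\alpha)|=t$, the last such draw acts on a set of size at most $t+1$. For each of the $j$ draws, the probability of shrinking a set of size at most $t+1$ is at most $(t+1)/m$. By orthogonality,
\[
\E\sum_{|S|=t}e_S^2\le\sum_jc_j\frac{j(t+1)}m\le\frac{t+1}m .
\]
Since $\sum_{|S|=t}|b^S|^2\le\|b\|^{2t}/t!$, the Cauchy--Schwarz inequality and \eqref{eq:series} give
\[
\E\sup_{\|b\|\le R}|g(b)-Z(b)|\le\sum_t\frac{R^t}{\sqrt{t!}}\sqrt{\frac{t+1}m}\le\frac\kappa{\sqrt m}.
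\]
Together with \eqref{eq:fZ}, this proves the claim.
\end{proof}

Let $\Sigma=\E[\nabla\Phi(v)\nabla\Phi(v)^\top]$, and let $\Pi$ be the orthogonal projection onto the span of its leading $\nu=\lfloor m/16\rfloor$ eigenvectors. Note that $\Pi$ does not depend on $W$. The next result shows that $f(Ab+y)$ depends essentially only on $\Pi(Ab+y)$, even though $\|Ab\|$ is of order $\|b\|\sqrt{d/m}$.

\begin{lemma}\label{lem:proj}
With probability at least $1-e^{-\ell}$,
\[
\sup_{\|b\|,\|y\|\le R}\big|f(Ab+y)-f(\Pi(Ab+y))\big|\le\kappa\sigma .
\]
\end{lemma}
\begin{proof}
For $u,y\in\CC^d$, we have $u\cdot\nabla f(y)=\E[(u\cdot\nabla\Phi(v))e^{v\cdot y-y\cdot y/2}]$ and $\E|e^{v\cdot y-y\cdot y/2}|^2=e^{\|y\|^2}$. Hence
\begin{equation}\label{eq:gradf}
|u\cdot\nabla f(y)|\le(\bar u^\top\Sigma u)^{1/2}e^{\|y\|^2/2}.
\end{equation}
Let $\phi(y)=f(y)-f(\Pi y)$. Since $\mathrm{tr}\,\Sigma\le1$, the eigenvalues of $\Sigma$ on the kernel of $\Pi$ are at most $1/\nu$. Integrating \eqref{eq:gradf} along the segment from $\Pi y$ to $y$ gives $|\phi(y)|\le\nu^{-1/2}\|y\|e^{\|y\|^2/2}$. Define
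\[
\psi(x)=\sup_{\|y\|\le R}|\phi(x+y)|,\qquad\Psi(x)=\sup_{y\in\CC^d}|\phi(x+y)|e^{-6\|y\|^2}.
\]
Then $\Psi$ is finite and $\Psi(0)\le\nu^{-1/2}\le C\sigma$.

Fix $b$ with $\|b\|\le2R$. We first bound the mean of $\Psi(Ab)$. The Taylor tensors of $\phi$ are $T_p-\Pi^{\otimes p}T_p$. They are orthogonal projections of the $T_p$, so Lemma~\ref{lem:expand} applies to $\phi$. By orthogonality and \eqref{eq:coef}, with $\rho=3R^2\sqrt d/m$,
\[
\E\Big\|\sum_{|\alpha|=j}(b\cdot b)^qb^\alpha\xi_\alpha^{q,t}\Big\|_F\le(4\rho)^q\Big(\frac{12R^2}m\Big)^{j/2}\Big(\frac{3^t}{t!}\Big)^{1/2}.
\]
The terms of \eqref{eq:expand} with $q=j=0$ add up to $\phi(y)$, and $\|y\|^te^{-6\|y\|^2}\le(t!/12^t)^{1/2}$. Therefore
\begin{equation}\label{eq:meanPsi}
\E\Psi(Ab)\le\Psi(0)+\sum_{t\ge0}2^{-t}\sum_{(q,j)\ne(0,0)}(4\rho)^q\Big(\frac{12R^2}m\Big)^{j/2}\le\kappa\sigma .
\end{equation}

We next bound a high moment of $\psi(Ab)$. For another matrix $W'$ and $A'=W'/\sqrt m$, a point $Ab+y$ with $\|y\|\le R$ is within $R+2R\|W-W'\|_F/\sqrt m$ of $A'b$. Thus
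\[
\psi(Ab)\le\big(\Psi(A'b)+\sigma\big)\exp\Big(12R^2+\frac{48R^2}m\|W-W'\|_F^2\Big).
\]
Let $\lambda=m/(96R^2)\ge\ell$. We apply Lemma~\ref{lem:facts}.c with $U(W)=\lambda\log\psi(Ab)$ and $V(W')=12\lambda R^2+\lambda\log(\Psi(A'b)+\sigma)$. By Jensen's inequality and \eqref{eq:meanPsi},
\begin{equation}\label{eq:highmoment}
\E[\psi(Ab)^\lambda]\le\big(e^{12R^2}(\E\Psi(Ab)+\sigma)\big)^\lambda\le(\kappa\sigma)^\lambda .
\end{equation}

It remains to take the supremum over $b$. For each $y$, the map $b\mapsto\phi(Ab+y)$ is holomorphic, so $|\phi(Ab+y)|^\lambda$ is subharmonic on $\CC^m=\R^{2m}$. Its value at a point of norm at most $R$ is at most its average over the ball of radius $R$ around that point. This average is at most $4^m$ times the average of $\psi(Ab)^\lambda$ over $\|b\|\le2R$. Hence \eqref{eq:highmoment} gives
\[
\E\sup_{\|b\|\le R}\psi(Ab)^\lambda\le4^m(\kappa\sigma)^\lambda=\big(4^{96R^2}\kappa\sigma\big)^\lambda .
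\]
By Markov's inequality, $\sup_{\|b\|\le R}\psi(Ab)$ exceeds $e\cdot4^{96R^2}\kappa\sigma$ with probability at most $e^{-\lambda}\le e^{-\ell}$.
\end{proof}

We can now state the approximation result on which our algorithms rest.

\begin{proposition}\label{prop:reduction}
Under \eqref{eq:mrange}, with probability at least $1-3e^{-\ell}$ there is a matrix $J\in\R^{m\times d}$ with $\|J\|\le2$ such that
\begin{equation}\label{eq:reduction}
|f(Ab+y)-g(b+Jy)|\le e^{CR^2}\Big(\frac{\sqrt d}m+\sqrt{\frac\ell m}\Big)
\end{equation}
for all $b\in\CC^m$ and $y\in\CC^d$ with $\|b\|,\|y\|\le R/3$.
\end{proposition}
\begin{proof}
Let ${\cal W}$ be the set of $W$ for which the $\nu$ largest singular values of $\Pi A$ lie in $[\frac12,\frac32]$. By Lemma~\ref{lem:facts}.d, its complement has probability at most $2e^{-m/32}\le e^{-\ell}$. Let
\[
\Gamma(W)=\sup_{\|b\|\le R}|g(b)-f(\Pi Ab)|.
\]
By Lemmas~\ref{lem:cube} and \ref{lem:proj} and Markov's inequality, the set ${\cal S}=\{W\in{\cal W}:\Gamma(W)\le\kappa\sigma\}$ has probability at least $1-2e^{-2}-\frac15>\frac12$ for a suitable $\kappa$.

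Now replace $W\in{\cal W}$ by $W'\in{\cal W}$, and let $\|b\|\le R$. Since $\E_z|K(b,z)|^2=\prod_i(1+|b_i|^2)\le e^{R^2}$, the value $g(b)$ changes by at most
\[
\E_z\big[\|(A-A')z\|\,|K(b,z)|\big]\le e^{R^2/2}\|W-W'\|_F/\sqrt m .
\]
Both $\Pi Ab$ and $\Pi A'b$ have norm at most $\frac32R$, so by \eqref{eq:gradf} the value $f(\Pi Ab)$ changes by at most $\kappa\|W-W'\|_F/\sqrt m$. Thus $\Gamma$ is $(\kappa/\sqrt m)$-Lipschitz on ${\cal W}$. By Lemma~\ref{lem:facts}.b, $\mathrm{dist}(W,{\cal S})\le\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. Consequently, with probability at least $1-3e^{-\ell}$, we have $W\in{\cal W}$, $\Gamma(W)\le\kappa\sigma$, and the conclusion of Lemma~\ref{lem:proj}.

On this event let $J$ be the pseudoinverse of $\Pi A$, so that $\|J\|\le2$ and $\Pi AJ=\Pi$. If $\|b\|,\|y\|\le R/3$, then $\|b+Jy\|\le R$ and $\Pi A(b+Jy)=\Pi(Ab+y)$. Both terms on the left of \eqref{eq:reduction} are therefore within $\kappa\sigma$ of $f(\Pi(Ab+y))$.
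\end{proof}

When the required $m$ would not be smaller than $d$, no reduction is needed. In that case we set $m=d$ and replace the choices in \eqref{eq:cube} by
\begin{equation}\label{eq:full}
A=I,\qquad z\sim{\cal N}(0,I_d),\qquad K(b,z)=e^{b\cdot z-b\cdot b/2}.
\end{equation}
Then $g=f$ by \eqref{eq:normalized}, and the left side of \eqref{eq:reduction} vanishes for $J=I$.

\section{Optimizing the Parameters with the Subspace Model}
We now turn Proposition~\ref{prop:reduction} into an algorithm. Subsection~\ref{sec:fit} estimates $g$ from simulations, Subsection~\ref{sec:method} gives the method and its convergence properties, and Subsection~\ref{sec:poly} gives the polynomial-time variant.

\subsection{Fitting the model}\label{sec:fit}
We work either with \eqref{eq:cube} under \eqref{eq:mrange}, or with \eqref{eq:full}. An \emph{observation} is a pair $(z,h)$, where
\begin{equation}\label{eq:obs}
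h=\frac{\bar F(\theta+\eta Az,\omega)-\bar F(\theta+\eta v,\omega)}{\eta L_0}
\end{equation}
and $z$, $v\sim{\cal N}(0,I_d)$ and $\omega$ are independent. It costs two evaluations. Since $\E\Phi(v)=0$, we have $\E[hK(b,z)\mid A]=g(b)$ for every $b$. As in \citet{Shamir}, concentration of measure makes the size of $h$ independent of the dimension.

\begin{lemma}\label{lem:moment}
With probability at least $1-e^{-\ell}$, the matrix $A$ is such that
\begin{equation}\label{eq:moment}
\E[h^2Q(z)^2\mid A]\le16\|Q(z)\|_4^2\qquad\text{for every real function }Q .
\end{equation}
\end{lemma}
\begin{proof}
Let ${\cal M}=\big(\E_\omega[(\E_{z,v}h^4)^{1/2}]\big)^{1/2}$. By the Cauchy--Schwarz inequality it suffices to show that ${\cal M}\le4$. When $A$ is also averaged over, $(Az,v)$ is a standard Gaussian vector. For fixed $\omega$, $h$ is a mean-zero function of this vector with Lipschitz constant $\sqrt2L(\omega)/L_0$. Integrating the tail bound in Lemma~\ref{lem:facts}.b gives $\E_{A,z,v}h^4\le64(L(\omega)/L_0)^4$. Hence $\E{\cal M}\le\sqrt8<3$ by Jensen's inequality, which settles case \eqref{eq:full}.

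In case \eqref{eq:cube}, we have $\E_z\|Bz\|^4\le3\|B\|_F^4$ for every matrix $B$. By Minkowski's inequality, ${\cal M}$ is thus a $(3^{1/4}/\sqrt m)$-Lipschitz function of $W$. Lemma~\ref{lem:facts}.b gives $\Pr\{{\cal M}>4\}\le e^{-m/4}\le e^{-\ell}$.
\end{proof}

We estimate the Taylor tensors of $g$ by medians of means over a net, a standard device \citep{LM}.

\begin{lemma}\label{lem:fit}
Fix $A$ satisfying \eqref{eq:moment}, and let $0<\tau\le1/20$. From $n\ge(m+\ell)/\tau^2$ independent observations one can construct a polynomial $\hat g$ such that, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:fit}
\|\nabla^i\hat g(b)-\nabla^ig(b)\|\le e^{CR^2}\tau\qquad\text{for }i=1,2\text{ and all real }\|b\|\le R .
\end{equation}
\end{lemma}
\begin{proof}
Let $G_j=\nabla^jg(0)$. For a tuple $u=(u_1,\dots,u_j)$ of unit vectors, let $Q_u(z)=\nabla_b^jK(0,z)[u]$, so that $G_j[u]=\E[hQ_u(z)]$. In case \eqref{eq:full}, $\nabla^j_bK(0,z)=H_j(z)$. In case \eqref{eq:cube}, its entries are $z_{i_1}\cdots z_{i_j}$ for distinct indices and zero otherwise. In both cases $Q_u$ has degree at most $j$ and $\|Q_u\|_2^2\le j!$. By \eqref{eq:moment} and Lemma~\ref{lem:facts}.e,
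\[
\|G_j\|\le4\sqrt{j!},\qquad\E[h^2Q_u^2]\le16\cdot3^jj!.
\]

Let $P=\lceil\log_2(1/\tau)\rceil$, and let ${\cal U}$ be a $\frac12$-net of the unit sphere of $\R^m$ with at most $5^m$ points. For $1\le j\le P$, form $B_j=\lceil24j(m+\ell)\rceil$ disjoint blocks of $\lfloor n/B_j\rfloor$ observations. Since $25P\tau^2\le1$, each block has at least $1/(50j\tau^2)$ observations. For $u\in{\cal U}^j$, take a median of the block averages of $hQ_u(z)$. By Chebyshev's inequality, each block average is within $C\tau\sqrt{j3^jj!}$ of $G_j[u]$ with probability at least $\frac34$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-B_j/8}$. All medians are therefore accurate except with probability $\sum_{j\ge1}5^{jm}e^{-3j(m+\ell)}\le e^{-\ell}$.

Let $\hat G_j$ be a symmetric tensor that minimizes the largest deviation from the medians over ${\cal U}^j$. Since $G_j$ is a candidate, $\hat G_j-G_j$ is at most $C\tau\sqrt{j3^jj!}$ in absolute value on ${\cal U}^j$. Passing from the net to the sphere costs a factor $2$ in each of the $j$ arguments. For $j>P$ set $\hat G_j=0$, and note that $1\le2^j\tau$. In all cases $\|\hat G_j-G_j\|\le C\tau4^j\sqrt{j!}$. For $\hat g(b)=\sum_{j=1}^P\hat G_j[b^{\otimes j}]/j!$, the left side of \eqref{eq:fit} is thus at most $C\tau\sum_jj^2(4R)^j/\sqrt{j!}$. The claim follows from \eqref{eq:series}.
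\end{proof}

\subsection{A gradient-free method for local minimization}\label{sec:method}
Each iteration of Algorithm~\ref{alg:main} draws a new subspace, fits a model from one batch of simulations, and minimizes the model with a small proximal term. The constant $C_0$ is absolute and is fixed in the proof below.

\begin{algorithm}[h]
\caption{The random subspace model method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\theta^0$, $\eta>0$, $\epsilon\in(0,L_0]$, $r\ge1$, $\delta\in(0,1)$. Set $\mu=\epsilon/(6rL_0)$ and $\tau=e^{-C_0r^2}\epsilon/L_0$.
\FOR{$k=1,2,\dots$}
\STATE Set $\ell_k=\log(20k^2/\delta)$, $m_k=\min\{d,\lceil\sqrt d/\tau+\ell_k/\tau^2\rceil\}$ and $n_k=\lceil(m_k+\ell_k)/\tau^2\rceil$.
\STATE Draw $A_k$ as in \eqref{eq:cube} if $m_k<d$, and use \eqref{eq:full} otherwise.
\STATE Collect $n_k$ observations \eqref{eq:obs} at $\theta=\theta^{k-1}$, and fit $\hat g$ as in Lemma~\ref{lem:fit}.
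\STATE Let $b_k$ minimize $M(b)=\hat g(b)+\frac\mu2\|b\|^2$ over real $\|b\|\le3r$.
\STATE Set $\theta^k=\theta^{k-1}+\eta A_kb_k$. If $\|b_k\|\le r$, stop and output $\theta^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bar k=1+24\Delta_\eta/(r\eta\epsilon)$ and $\bar\ell=\log(20\bar k^2/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops within $\bar k$ iterations, outputs an $(\epsilon,r)$-local minimizer of $F_\eta$, and uses at most
\begin{equation}\label{eq:count}
e^{Cr^2}\Big(1+\frac{\Delta_\eta}{\eta\epsilon}\Big)\frac{L_0^2}{\epsilon^2}\,\min\Big\{d+\bar\ell,\ \frac{L_0\sqrt d}\epsilon+\frac{L_0^2\bar\ell}{\epsilon^2}\Big\}
\end{equation}
evaluations of $\bar F$.
\end{theorem}
\begin{proof}
Consider iteration $k$, condition on the past, and define $f$ and $g$ at $\theta=\theta^{k-1}$. We drop the index from $A_k$, $m_k$ and $\ell_k$, and take $R=12r$. If $m<d$ and $C_0$ is large, then \eqref{eq:mrange} holds and $\sigma\le2\tau$. By Proposition~\ref{prop:reduction} and Lemmas~\ref{lem:moment} and \ref{lem:fit}, with probability at least $1-5e^{-\ell}$ we have \eqref{eq:fit} and
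\[
|f(Ab+y)-g(b+Jy)|\le e^{Cr^2}\tau\qquad\text{for all complex }\|b\|,\|y\|\le4r,
\]
where $\|J\|\le2$. The same holds with $J=I$ if $m=d$. Since $\sum_k5e^{-\ell_k}<\delta$, we may assume that this event occurs in every iteration performed.

By Cauchy's estimate on discs of radius $1$, the first and second derivatives of the above difference are at most $e^{Cr^2}\tau$ in norm at real points with $\|b\|,\|y\|\le3r$. Define
\[
{\cal E}(b,y)=f(Ab+y)-\hat g(b+Jy).
\]
None of the constants so far depends on $C_0$. In view of \eqref{eq:fit}, we can therefore choose $C_0$ so that, at real points,
\begin{align}
\|\nabla_b{\cal E}(b,0)\|&\le\mu/4&&\text{for }\|b\|\le3r,\label{eq:errb}\\
\|\nabla_y{\cal E}(b,y)\|,\ \|\nabla^2_y{\cal E}(b,y)\|&\le\mu&&\text{for }\|b\|,\|y\|\le r.\label{eq:erry}
\end{align}

Suppose first that $\|b_k\|>r$. From $M(b_k)\le M(0)$, \eqref{eq:errb} and $r\ge1$, we obtain
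\begin{equation}\label{eq:descent}
f(Ab_k)-f(0)\le-\frac\mu2\|b_k\|^2+\frac\mu4\|b_k\|\le-\frac{\mu r^2}4 .
\end{equation}
By \eqref{eq:normalized}, this says that $F_\eta(\theta^k)\le F_\eta(\theta^{k-1})-r\eta\epsilon/24$. Hence there are at most $\bar k-1$ such iterations.

Suppose now that $\|b_k\|\le r$. Then $b_k$ is an interior minimizer of $M$, so $\nabla\hat g(b_k)=-\mu b_k$. By \eqref{eq:erry},
\[
\|\nabla f(Ab_k)\|=\|J^\top\nabla\hat g(b_k)+\nabla_y{\cal E}(b_k,0)\|\le2\mu r+\mu\le\epsilon/L_0 .
\]
For $\|y\|\le r$ we have $\|b_k+Jy\|\le3r$. Thus $M(b_k+Jy)\ge M(b_k)$, which gives
\[
\hat g(b_k+Jy)\ge\hat g(b_k)+\langle J^\top\nabla\hat g(b_k),y\rangle-2\mu\|y\|^2 .
\]
By \eqref{eq:erry} we also have ${\cal E}(b_k,y)\ge{\cal E}(b_k,0)+\langle\nabla_y{\cal E}(b_k,0),y\rangle-\frac\mu2\|y\|^2$. Adding the two inequalities yields
\[
f(Ab_k+y)\ge f(Ab_k)+\langle\nabla f(Ab_k),y\rangle-\frac{5\mu}2\|y\|^2\qquad\text{for all }y\in\R^d,\ \|y\|\le r .
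\]
Since $5\mu\le\epsilon/(rL_0)$, undoing the normalization \eqref{eq:normalized} shows that $\theta^k$ is an $(\epsilon,r)$-local minimizer. Finally, the number of evaluations is at most $\sum_{k\le\bar k}2n_k$, which is bounded by \eqref{eq:count}.
\end{proof}

Note that the method needs neither a bound on $\Delta_\eta$ nor a randomly selected output, and that all simulations of one iteration can run in parallel. To compare with \citet{GPP}, we restate the result for a fixed budget.

\begin{corollary}\label{cor:budget}
Let $N\ge2$ and $a=1+\Delta_\eta/(\eta L_0)$. For $j=1,2,\dots$, run Algorithm~\ref{alg:main} from $\theta^0$ with $\epsilon=2^{-j}L_0$, $r=1$ and $\delta=N^{-2}$, until $N$ evaluations have been spent. Let $\hat\theta$ be the last output, or $\theta^0$ if there is none. With probability at least $1-1/N$, $\hat\theta$ is an $(\epsilon_N,1)$-local minimizer of $F_\eta$, where
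\[
\epsilon_N^2=CL_0^2\min\Big\{\Big(\frac{ad\log N}N\Big)^{2/3},\Big(\frac{a\sqrt d\log N}N\Big)^{1/2}\Big\}.
\]
In particular, $\E\|\nabla F_\eta(\hat\theta)\|^2\le2\epsilon_N^2$.
\end{corollary}
\begin{proof}
At most $N$ runs are started. With probability at least $1-1/N$, each of them, if left uninterrupted, satisfies the conclusion of Theorem~\ref{thm:main}. Every iteration performed has $k\le N$, so $\ell_k\le C\log N$. Since $\min\{d,2^j\sqrt d+4^j\}\le2\min\{d,2^j\sqrt d\}$, runs $1,\dots,j$ together spend at most $Ca\min\{8^jd,16^j\sqrt d\}\log N$ evaluations. If run $j$ is the first that is not completed, this quantity is at least $N$, which gives $2^{1-j}L_0\le\epsilon_N$. The point $\hat\theta$ is a $(2^{1-j}L_0,1)$-local minimizer. This is also true for $j=1$, because every point is an $(L_0,1)$-local minimizer. The last claim follows from $\|\nabla F_\eta\|\le L_0$ and $L_0^2/N\le\epsilon_N^2$.
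\end{proof}

Corollary 4.1 of \citet{GPP} uses $\eta_k=L_0(d+4)k^{-\beta}$ with $\beta\in(0,\frac12)$. It bounds the expected squared gradient by a quantity of order $d^{3/2}N^{\beta-1/2}$. For $\eta=\eta_N$, the smallest of these smoothing parameters, Corollary~\ref{cor:budget} gives
\[
\E\|\nabla F_{\eta_N}(\hat\theta)\|^2\le CL_0^2\Big[\Big(\frac{F(\theta^0)-F^*}{L_0^2}N^\beta+d^{3/2}\Big)\frac{\log N}N\Big]^{2/3}.
\]
The rate exponent thus improves from $\frac12-\beta$ to $\frac23(1-\beta)$, the leading term in $N$ no longer involves $d$, and every $\beta<1$ is allowed.

\subsection{A polynomial-time variant}\label{sec:poly}
Lines 5 and 6 of Algorithm~\ref{alg:main} can take time exponential in $m_k$. If only \eqref{eq:second} is required, both can be made efficient. Fix a $C^3$ piecewise polynomial $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Given observations $(z^s,h^s)$, we use the explicit model
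\begin{equation}\label{eq:explicit}
\hat g(b)=\frac1n\sum_{s=1}^nh^sK(b,z^s)\,\chi\big(b\cdot z^s+\log(\tau|h^s|)\big),\qquad n=\Big\lceil\frac{m+\ell}{\tau^2}\log\frac{m+\ell}\tau\Big\rceil,
\end{equation}
where terms with $h^s=0$ are zero.

\begin{lemma}\label{lem:explicit}
Let $R=12$ and $0<\tau\le1/20$, and fix $A$ satisfying \eqref{eq:moment}. With probability at least $1-2e^{-\ell}$, the model \eqref{eq:explicit} satisfies \eqref{eq:fit}, and its derivatives of orders $1$, $2$ and $3$ have norm at most $Cn^2$ on the real ball $\|b\|\le R$.
\end{lemma}
\begin{proof}
For both kernels and every complex $b$, we have $|K(b,z)|\le\exp(\mathrm{Re}(b\cdot z)+\|b\|^2/2)$. Fix a real $b$ with $\|b\|\le R$ and a real unit vector $u$, and put $X=|h|e^{b\cdot z}$ and $Y=1+|u\cdot z|$. Cauchy's estimate on a disc of radius $1/Y$ gives $|h\,\partial_u^iK(b,z)|\le CXY^i$ for $i\le3$. Let $\zeta_i$ be the $i$th derivative along $u$ of one term of the sum in \eqref{eq:explicit}. By the product rule,
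\begin{equation}\label{eq:zeta}
|\zeta_i|\le CXY^i\,{\bf1}\{X\le e/\tau\},\qquad|\zeta_i-h\,\partial_u^iK|\le CXY^i\,{\bf1}\{X\ge1/\tau\}\le C\tau X^2Y^i .
\end{equation}
Since $\E e^{x\cdot z}\le e^{\|x\|^2/2}$ for real $x$, \eqref{eq:moment} gives, for every integer $q\ge1$,
\[
\E[X^2Y^{2q}]\le16\|e^{b\cdot z}\|_8^2\,\|Y\|_{8q}^{2q}\le C^qq!.
\]
It follows that $\|\nabla^ig(b)\|\le C$ for $i\le3$. For $i=1,2$ it also follows that $|\E\zeta_i-\partial_u^ig(b)|\le C\tau$, and that $\E|\zeta_i|^q\le C^qq!\,\tau^{2-q}$ for $q\ge2$. By Bernstein's inequality, for every $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bernstein}
|\partial_u^i\hat g(b)-\partial_u^ig(b)|\le C\Big(\tau+\sqrt{\frac tn}+\frac t{n\tau}\Big).
\end{equation}

With probability at least $1-ne^{-2n}\ge1-e^{-\ell}$, all $\|z^s\|$ are at most $3\sqrt n$. In that case \eqref{eq:zeta} bounds the first three derivatives of $\hat g$ on the ball by $Cn^{3/2}/\tau\le Cn^2$. Apply \eqref{eq:bernstein} with $t=C(m\log n+\ell)$ to all $b$ in an $n^{-3}$-net of the ball and all $u$ in a $\frac14$-net of the sphere. The total failure probability is at most $e^{-\ell}$, and $t\le Cn\tau^2$ by the choice of $n$. The errors in gradient and Hessian are therefore at most $C\tau$ on the net. Moving from the net to any point of the ball adds at most $C/n\le C\tau$.
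\end{proof}

Now let $r=1$. Let $\Lambda=Cn^2\ge1$ be the resulting bound on the first three derivatives of $M$, and let $\gamma=\mu/(4\Lambda)$. We replace line 6 by the following descent, which starts at $b=0$ and continues while $\|b\|\le1$.
\begin{itemize}
\item If $\|\nabla M(b)\|>\mu/4$, move a distance $\gamma$ in the direction $-\nabla M(b)$.
\item Otherwise, if $\nabla^2M(b)$ has an eigenvalue below $-\mu/4$, move a distance $\gamma$ along a corresponding eigenvector $u$, signed so that $\langle\nabla M(b),u\rangle\le0$.
\item Otherwise, end the descent.
\end{itemize}
The final point of the descent is $b_k$.

\begin{theorem}\label{thm:poly}
Run Algorithm~\ref{alg:main} with $r=1$, the model and batch size \eqref{eq:explicit}, and the above descent. With probability at least $1-\delta$, it stops within $\bar k$ iterations at a point satisfying \eqref{eq:second}. It uses at most $C\log((d+\bar\ell)L_0/\epsilon)$ times the number of evaluations in \eqref{eq:count}. The number of arithmetic operations, elementary function evaluations and symmetric eigenvalue computations is polynomial in $d$, $L_0/\epsilon$, $\bar k$ and $\log(1/\delta)$.
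\end{theorem}
\begin{proof}
We argue as in Theorem~\ref{thm:main}, with Lemma~\ref{lem:explicit} in place of Lemma~\ref{lem:fit}. Since $\sum_k6e^{-\ell_k}<\delta$, we may assume that \eqref{eq:errb}, \eqref{eq:erry} and the bound $\Lambda$ hold in every iteration. The descent stays in the ball of radius $2$. By Taylor's theorem, a gradient move lowers $M$ by at least $\Lambda\gamma^2/2$, and an eigenvector move lowers it by at least $\Lambda\gamma^3/3$. On this ball $M\ge M(0)-2\Lambda$. Hence there are at most $6/\gamma^3$ moves, each of polynomial cost.

If $\|b_k\|>1$, then $M(b_k)\le M(0)$ gives \eqref{eq:descent}, so the bound on the number of iterations is unchanged. If $\|b_k\|\le1$, then $\|\nabla\hat g(b_k)\|\le\frac54\mu$ and $\nabla^2\hat g(b_k)\succeq-\frac54\mu I$. By \eqref{eq:erry} and $\|J\|\le2$, we obtain $\|\nabla f(Ab_k)\|\le\frac72\mu$ and $\nabla^2f(Ab_k)\succeq-6\mu I$. Since $6\mu=\epsilon/L_0$, this gives \eqref{eq:second}. The evaluation count follows from the batch size in \eqref{eq:explicit}.
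\end{proof}

\section{Lower Bounds}
In this section we examine how far \eqref{eq:count} can be improved.

\subsection{Dependence on the radius}
The next result uses the classical device of hiding a random direction \citep{NY}. It holds even when the simulator has no noise.

\begin{proposition}\label{prop:radius}
Let $100\le r\le\sqrt d/100$. For every randomized algorithm that uses at most $N\le\frac14e^{r^2/1152}-1$ exact function values, there is an $L_0$-Lipschitz $F$ with $F(\theta^0)-F^*\le r\eta L_0/8$ for which, with probability at least $\frac12$, the output is not an $(L_0/100,r)$-local minimizer of $F_\eta$.
\end{proposition}
\begin{proof}
By scaling and translation, assume that $L_0=\eta=1$ and $\theta^0=0$. For a unit vector $u$, let $F^u=F^0-\frac18\psi_u$, where
\[
F^0(x)=\tfrac12(\|x\|-2\sqrt d)_+,\qquad\psi_u(x)=\min\big\{r,\ (u\cdot x-r/4)_+,\ (6\sqrt d-\|x\|)_+\big\}.
\]
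This function is $1$-Lipschitz, and its initial gap is at most $r/8$. Run the algorithm on $F^0$, and draw $u$ independently and uniformly from the sphere. For $\|x\|\le6\sqrt d$, the spherical cap bound gives $\Pr\{|u\cdot x|>r/4\}\le2e^{-r^2/1152}$. With probability at least $\frac12$, therefore, every point $x$ among the queries and the output $\theta$ satisfies $\|x\|>6\sqrt d$ or $|u\cdot x|\le r/4$. On this event the algorithm behaves identically on $F^u$. We show that some $y$ with $\|y\|=r$ then lowers $\E F^u(\theta+v)$ by at least $r/50$. This violates \eqref{eq:nodescent} for $\epsilon=1/100$, and averaging over $u$ completes the proof.

The event ${\cal G}=\{\|v\|\le\frac32\sqrt d,\ |u\cdot v|\le r/4\}$ has probability at least $0.9$. Suppose that $\|\theta\|\le4\sqrt d$, and take $y=ru$. As a function of $\|x\|^2$, $F^0$ has Lipschitz constant $1/(8\sqrt d)$. Its mean thus increases by at most $(r^2+2r(r/4+1))/(8\sqrt d)\le r/400$. We have $\E\psi_u(\theta+v)\le\E|u\cdot v|\le1$, while $\psi_u(\theta+y+v)\ge r/4$ on ${\cal G}$. The total decrease is at least $\frac18(0.9r/4-1)-r/400\ge r/50$.

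Suppose instead that $\|\theta\|>4\sqrt d$, and take $y=-r\theta/\|\theta\|$. On ${\cal G}$, every point of the segment from $\theta+v$ to $\theta+y+v$ has norm above $2\sqrt d$, and the cosine of its angle with $\theta$ is at least $0.9$. The mean of $F^0$ thus decreases by at least $\frac12(0.81-0.1)r$. The term $\frac18\psi_u$ changes by at most $r/8$, so the total decrease again exceeds $r/50$.
\end{proof}

Together with Theorem~\ref{thm:main}, this determines the radius that can be reached with polynomially many simulations. For fixed $\epsilon/L_0\le1/100$ and an initial gap of order $\eta L_0\sqrt d$, it is $\Theta(\eta\sqrt{\log d})$.

\subsection{Dependence on the dimension}
Here we rely on Theorem 2.1 in the preprint of \citet{XY}, which is used nowhere else in our proofs. Consider instances of \eqref{eq:problem} with $F(\theta^0)-F^*\le\Delta$ and an $H$-Lipschitz gradient, and let $B=\min\{\Delta H,L_0^2\}$. Their theorem states that if $\epsilon^2\le cB$ and $d\ge C(B/\epsilon^2)\log(2+BL_0^2/\epsilon^4)$, then finding a point with $\|\nabla F\|\le\epsilon$ with probability $\frac23$ requires $cdL_0^2B/\epsilon^4$ evaluations.

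\begin{corollary}\label{cor:dim}
Let $\epsilon\le cL_0$, $d\ge C(L_0/\epsilon)^2\log(L_0/\epsilon)$ and $\eta L_0\sqrt d\le\Delta\le\eta L_0^2\sqrt d/\epsilon$. An algorithm that finds an $(\epsilon,r)$-local minimizer of $F_\eta$, or a point satisfying \eqref{eq:second}, with probability $\frac23$ on all instances with $F(\theta^0)-F^*\le\Delta$ requires $c\sqrt d\,L_0^2\Delta/(\eta\epsilon^3)$ evaluations.
\end{corollary}
\begin{proof}
Take $H=\epsilon/(\eta\sqrt d)$, so that $B=\Delta H\in[\epsilon L_0,L_0^2]$. If $\nabla F$ is $H$-Lipschitz, then $\|\nabla F_\eta-\nabla F\|\le H\eta\sqrt d=\epsilon$. The output therefore satisfies $\|\nabla F\|\le2\epsilon$, and the quoted theorem applies with accuracy $2\epsilon$.
\end{proof}

In this range $\Delta_\eta\le2\Delta$. For fixed $r$ and $\delta$ and large $d$, the bound \eqref{eq:count} is thus optimal in $d$, $\eta$ and $\Delta$, and it is within a factor of order $L_0/\epsilon$ of optimal overall.

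\section{Conclusion}
Gaussian smoothing is usually introduced so that a nonsmooth cost has a gradient that can be made small. We have shown that it also makes local minimization affordable in terms of simulations. Near any point, the smoothed cost is reproduced by a model in about $\sqrt d/\epsilon$ variables, and minimizing this model excludes significant descent in all $d$ directions over a whole ball. The dimension factor is the same $\sqrt d$ that stationarity already requires.

As in the theorem we improve, the guarantees concern $F_\eta$ and not $F$ itself. Our absolute constants are large, and we have not tested the method numerically. It remains open whether the factor $L_0/\epsilon$ between Theorem~\ref{thm:main} and Corollary~\ref{cor:dim} can be removed.

\end{document}
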